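# Downgrading the 1-median in a tree: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the downgrading 1-median problem, vertex weights are raised, subject to upper bounds and a linear budget, so that the best location of a facility becomes as expensive as possible. For trees with nonnegative data, Gassner showed that a continuous knapsack problem at any vertex either solves the problem or identifies a branch containing an optimal location. This yields an $\mathcal O(n\log n)$ time algorithm. We give a short proof of both results, using the same standard linear time subroutines. One interpolation between two weight vectors replaces all exchange arguments of the original proof.

## 1 Introduction

This note concerns the problem of increasing the vertex weights of a tree so as to maximize the optimal 1-median objective value.

Suppose that a supplier will serve the towns of a tree-shaped road network from a single depot. The demand in each town may grow, but the growth is limited both locally and in total. The site of the depot is chosen once the demands are known. The largest transportation cost that the supplier may have to pay is the optimal value of a downgrading 1-median problem.

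Gassner [4] solved this problem in $\mathcal O(n\log n)$ time. Her main theorem [4, Theorem 4] justifies a binary search on the tree. Its proof takes seven lemmata, including nine cases of exchange arguments for knapsack solutions, and passes through a concavity property.

We argue directly. Take an optimal weight modification and move it along a straight line towards the modification that is worst for a fixed vertex $x$. The cost of $x$ does not decrease on the way. If at some moment a branch at $x$ carries exactly half of the weight, then $x$ is a 1-median, so the modification at that moment is optimal too. This observation gives both the main theorem and the stopping rule of the algorithm.

### 1.1 Related Problems

The two theorems below, the auxiliary programs and the outline of the algorithm are due to Gassner [4]. Our contribution is the proof. The half-weight criterion for 1-medians is Goldman's [6]. A centroid search that ends in an edge was used by Kariv and Hakimi [7] for the weighted 1-center.

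Downgrading in the plane was studied by Gassner [5] for the Manhattan metric, from a game-theoretic viewpoint, and by Plastria [10] for the Euclidean metric, as a convex optimization problem. We know these two papers only in outline and use no result from them. The easy part (i) of Theorem 1 is the usual saddle point check from game theory. Moving along a segment until the opponent's best reply changes is also a familiar device in elementary proofs of minimax theorems, see Komiya [8]. Our proof needs no minimax theorem, no duality and no locations in the interior of edges.

Baldomero-Naranjo, Kalcsics and Rodríguez-Chía [2] review the literature on downgrading location problems. We are not aware of a proof for trees other than the one in [4].

### 1.2 Problem definition and organization of the paper

An instance consists of a tree $T=(V,E)$ with $n$ vertices, edge lengths $\ell_e$, vertex weights $w_v$, cost coefficients $c_v$, bounds $u_v$ and a budget $B$. All these numbers are nonnegative. The distance between $v$ and $x$ is $d(v,x)$, and the set of feasible modifications is

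$$\Delta=\Big\{\delta\in\mathbb R^V \;\Big|\; \sum_{v\in V}c_v\delta_v\le B,\quad 0\le\delta_v\le u_v\ \text{ for all } v\in V\Big\}.$$

For $x\in V$ and $\delta\in\Delta$ put

$$f(x,\delta)=\sum_{v\in V}(w_v+\delta_v)\,d(v,x),\qquad z(\delta)=\min_{x\in V}f(x,\delta).$$

A vertex $x$ is a *1-median for $\delta$* if $f(x,\delta)=z(\delta)$. The problem Down1Median asks for an *optimal modification*, that is, a vector attaining $z^*=\max_{\delta\in\Delta}z(\delta)$. One exists because $z$ is continuous and $\Delta$ is nonempty and compact.

Section 2 proves the main theorem and the time bound. Section 3 shows that interpolation also yields Gassner's concavity property, which Section 2 does not need, under two necessary nondegeneracy assumptions.

### 1.3 Notation

We write $\Gamma(x)$ for the set of neighbours of $x$ in $T$, and $(w+\delta)(X)=\sum_{v\in X}(w_v+\delta_v)$ for $X\subseteq V$. Deleting an edge $(x,y)$ splits $V$ into the part $T_{xy}$ containing $y$ and the part $T_{yx}$ containing $x$. The sets $T_{xy}$ with $y\in\Gamma(x)$ are the *branches* at $x$. Define

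$$b_{xy}(\delta)=(w+\delta)(T_{xy})-(w+\delta)(T_{yx})=-b_{yx}(\delta).$$

Thus $b_{xy}(\delta)\ge0$ means that $T_{xy}$ carries at least half of the total weight. Both $b_{xy}(\delta)$ and $f(x,\delta)$ are affine in $\delta$. Running times count arithmetic operations and comparisons.

## 2 Downgrading the 1-median in a tree

Let $(x,y)\in E$ and $q\in T_{xy}$. The difference $d(v,q)-d(v,x)$ equals $d(x,q)$ for $v\in T_{yx}$, and it is at least $-d(x,q)$ for $v\in T_{xy}$. Summing with the weights $w_v+\delta_v\ge0$ gives

$$f(q,\delta)-f(x,\delta)\ \ge\ -\,d(x,q)\,b_{xy}(\delta)\qquad\text{for all } q\in T_{xy},\ \delta\in\Delta. \tag{1}$$

This contains the part of Goldman's criterion that we need.

**Lemma 1 (Goldman [6]).** *Let $\delta\in\Delta$. If $b_{xy}(\delta)\le0$ for all $y\in\Gamma(x)$, then $x$ is a 1-median for $\delta$. This condition holds at both ends of any edge $(x,y)$ with $b_{xy}(\delta)=0$.*

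*Proof.* The first claim follows from (1). If $b_{xy}(\delta)=0$, then $T_{xy}$ and $T_{yx}$ each carry half of the weight, and every branch at $x$ or at $y$ is contained in one of them. ∎

As in [4], we associate two programs with a vertex $x$:

$$
\begin{aligned}
&(\mathrm P(x)) & g(x)={}&\max\{f(x,\delta)\mid \delta\in\Delta,\ b_{xy}(\delta)\le0\text{ for all }y\in\Gamma(x)\},\\
&(\mathrm P'(x)) & &\max\{f(x,\delta)\mid \delta\in\Delta\}.
\end{aligned}
$$

We set $g(x)=-\infty$ if $\mathrm P(x)$ is infeasible. With an edge $(x,y)$ we associate

$$(\mathrm Q(x,y))\qquad \max\{f(x,\delta)\mid\delta\in\Delta,\ b_{xy}(\delta)=0\}.$$

The next lemma is the interpolation step.

**Lemma 2.** *Let $(x,y)\in E$, let $\lambda$ be optimal for $\mathrm P'(x)$, and let $\delta$ be an optimal modification. If $b_{xy}(\delta)\le0\le b_{xy}(\lambda)$, then some optimal modification $\gamma$ satisfies $b_{xy}(\gamma)=0$.*

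*Proof.* The segment from $\delta$ to $\lambda$ lies in $\Delta$ and contains a point $\gamma$ with $b_{xy}(\gamma)=0$. By Lemma 1, $x$ is a 1-median for $\gamma$. Since $f(x,\cdot)$ is affine and $f(x,\lambda)\ge f(x,\delta)$, we obtain

$$z(\gamma)=f(x,\gamma)\ge f(x,\delta)\ge z(\delta)=z^*.\qquad∎$$

Parts (i) and (ii) of the following theorem give Gassner's main theorem [4, Theorem 4], where (i) is stated under strict inequalities. Part (iii) is the stopping rule of her algorithm.

**Theorem 1.** *Consider Down1Median on a tree with nonnegative data. Let $x\in V$ and let $\lambda$ be any optimal solution of $\mathrm P'(x)$.*

- *(i) If $b_{xy}(\lambda)\le0$ for all $y\in\Gamma(x)$, then $\lambda$ is an optimal modification, $x$ is a 1-median for $\lambda$, and $g(x)=z^*$.*
- *(ii) If $b_{xy}(\lambda)\ge0$ for some $y\in\Gamma(x)$, then $T_{xy}$ contains a 1-median for some optimal modification.*
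- *(iii) If, in the situation of (ii), an optimal solution $\mu$ of $\mathrm P'(y)$ satisfies $b_{yx}(\mu)\ge0$, then $\mathrm Q(x,y)$ is feasible. Each of its optimal solutions is an optimal modification for which $x$ and $y$ are 1-medians.*

*Proof.* (i) By Lemma 1, $x$ is a 1-median for $\lambda$. Hence every $\delta\in\Delta$ satisfies

$$z(\delta)\le f(x,\delta)\le f(x,\lambda)=z(\lambda).$$

So $\lambda$ is an optimal modification. As it is feasible for $\mathrm P(x)$, we have $g(x)=f(x,\lambda)=z^*$.

(ii) Take an optimal modification $\delta$. If $b_{xy}(\delta)<0$, replace it by the one from Lemma 2. Now $b_{yx}(\delta)\le0$, so (1), with $x$ and $y$ exchanged, gives $f(q,\delta)\ge f(y,\delta)$ for all $q\in T_{yx}$. Therefore $f(\cdot,\delta)$ attains its minimum in $T_{xy}$.

(iii) Take an optimal modification $\delta$. One of $b_{xy}(\delta)$ and $b_{yx}(\delta)$ is nonpositive, so Lemma 2 applies at $x$ with $\lambda$ or at $y$ with $\mu$. Thus the feasible set of $\mathrm Q(x,y)$ contains an optimal modification. On this set $f(x,\cdot)=f(y,\cdot)=z$ by Lemma 1, and the claim follows. ∎

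The algorithm uses two standard subroutines, both of which are also used in [4].

- A *centroid* of a tree with $s$ vertices is a vertex whose deletion leaves components with at most $s/2$ vertices each. One can be found in $\mathcal O(s)$ time ([6], with unit weights).
- For fixed $k$, a linear program in $n$ variables with lower and upper bounds and $k$ further linear constraints can be solved in $\mathcal O(n)$ time (Megiddo and Tamir [9]). We need $k=1$ for the continuous knapsack problem $\mathrm P'(x)$ (see also Balas and Zemel [1]) and $k=2$ for $\mathrm Q(x,y)$.

The search keeps a set $S$ of candidate vertices. All programs, weights and branches refer to the whole tree $T$.

- **Step 1 (Initialization):** Set $S=V$.
- **Step 2 (Test of a centroid):** Find a centroid $x$ of the subtree induced by $S$ and an optimal solution $\lambda$ of $\mathrm P'(x)$. If $b_{xy}(\lambda)\le0$ for all $y\in\Gamma(x)$, return $\lambda$ and $x$.
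- **Step 3 (Choice of a branch):** Choose $y\in\Gamma(x)$ with $b_{xy}(\lambda)>0$, and say that *$x$ points to $y$*. If $y\in S$, replace $S$ by $S\cap T_{xy}$ and go to Step 2.
- **Step 4 (Final edge):** Otherwise return an optimal solution of $\mathrm Q(x,y)$ and the vertex $x$.

**Theorem 2 (Gassner [4, Theorem 5]).** *For a tree with nonnegative data, an optimal modification and a 1-median for it can be computed in $\mathcal O(n\log n)$ time.*

*Proof.* The following invariant holds: $S$ induces a nonempty subtree, and for every edge $(p,q)$ with $p\notin S$ and $q\in S$, the vertex $p$ points to $q$. It is trivial for $S=V$. Step 3 replaces $S$ by the component of $S\setminus\{x\}$ containing $y$. The only new edge entering this set is $(x,y)$, and $x$ points to $y$, so the invariant is preserved.

An answer in Step 2 is correct by Theorem 1(i). In Step 4, $x$ points to $y$, and by the invariant $y$ points to $x$. That answer is therefore correct by Theorem 1(iii).

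Each replacement at least halves $|S|$, so Step 2 is executed at most $1+\log_2 n$ times. One execution takes $\mathcal O(n)$ time, because all distances from $x$ and all branch weights at $x$ are obtained by traversing $T$. Step 4 is executed at most once and also takes $\mathcal O(n)$ time. ∎

## 3 The concavity property

For completeness we also derive the concavity property [4, Lemma 7], on which the original proof rests.

**Lemma 3.** *Let $(x,y),(y,q)\in E$ with $x\ne q$. Assume that $w_y>0$ and that $\mathrm P(x)$ is feasible. Then $g(x)\ge g(y)$ implies $g(y)\ge g(q)$.*

*Proof.* We may assume that $\mathrm P(q)$ is feasible. Let $\alpha$ and $\beta$ be optimal for $\mathrm P(x)$ and $\mathrm P(q)$, respectively. Since $T_{yq}\subseteq T_{xy}\setminus\{y\}$ and $w_y>0$,

$$b_{yq}(\alpha)<b_{xy}(\alpha)\le0\le b_{yq}(\beta).$$

Hence $\gamma=(1-t)\alpha+t\beta$ satisfies $b_{yq}(\gamma)=0$ for some $t\in(0,1]$. By Lemma 1, $\gamma$ is feasible for $\mathrm P(y)$, $x$ is a 1-median for $\alpha$, and $q$ is a 1-median for $\beta$. Therefore

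$$g(y)\ge(1-t)f(y,\alpha)+tf(y,\beta)\ge(1-t)g(x)+t\,g(q)\ge(1-t)g(y)+t\,g(q).$$

As $t>0$ and $g(y)$ is finite, $g(y)\ge g(q)$. ∎

The two assumptions are not stated in [4], but the lemma is false if either is dropped. In the following examples all lengths and cost coefficients equal 1, and $B=2$.

- On the path $x,y,q$ with $w=(1,1,3)$ and $u=0$, we have $g(x)=g(y)=-\infty<g(q)$.
- On the path $x,y,q,r$ with $w=(1,0,0,1)$ and $u=(0,0,1,1)$, only $\delta=0$ is feasible for $\mathrm P(x)$ and $\mathrm P(y)$, so $g(x)=g(y)=3$. The choice $\delta=u$ shows that $g(q)\ge4$.

Theorems 1 and 2 need neither assumption.

## 4 Conclusion

Gassner's main theorem and her $\mathcal O(n\log n)$ time algorithm follow from Goldman's criterion and one interpolation. The proof of Theorem 1 never uses the knapsack structure of $\Delta$. It applies unchanged to every nonempty compact convex set of modifications that keep the weights nonnegative. In particular, by [9], Theorem 2 remains valid for any fixed number of linear budget constraints. We leave open whether Down1Median on a tree can be solved in linear time.
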